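# Frugal Streaming at High Confidence: Inverse Ackermann speed and sharp stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Frugal streaming algorithms follow the median of an i.i.d. stream over $\{1,\dots,N\}$ in one word of memory, and find it again when the distribution changes. We study how well any randomized finite-state algorithm without a clock can do this. From every initial state, the algorithm must have rank error at most $\epsilon$ after $T$ items, with probability $1-\eta$. Let $L=\ln(1/\eta)$, and let $\delta$ bound the point masses of the distribution.

For fixed $\epsilon<1/6$, $\delta$, $T$ and small $\eta$ with $L^2\ll T\le\eta^{-1/4}$, the optimal number of states grows as $N$ times a function at level $\Theta((T/L)^{3/2})$ of the inverse Ackermann hierarchy. With exactly one word, the optimal time is $\Theta(\alpha(N)^{2/3}L)$ in a range of $\eta$ and $\delta$ that we specify.

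When $\ln(T/\delta)\ll L\ll1/\delta\ll N$, we also show that every one-word algorithm has error at least $(1-o(1))\sqrt{\delta L/2}$. We give a one-word algorithm that attains this error in time $(\alpha(N)/\delta)^{O(1)}$, provided also that $L\gg\ln\alpha(N)$.

## 1 Introduction

Monitoring systems often need a median for each of very many streams, such as the latencies of each client. They can spare about a word per stream, and they are not told when a stream changes its distribution.

Ma, Muthukrishnan and Sandler [1] proposed *frugal streaming* for this setting. Their algorithm Frugal-1U-Median stores an estimate and moves it by one towards each item. For i.i.d. items with point masses at most $\delta$, they give two guarantees, each with probability $1-\eta$. The first is *approaching speed*: from distance $M$, the estimate comes near the median within $M\ln(1/\eta)/\delta$ steps. The second is *stability*: $t$ steps after visiting the median, the rank error is at most $2\sqrt{\delta\ln(t/\eta)}$.

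They attribute the linear time to the lack of memory, and suggest a second word holding a step size. They leave open the analysis of algorithms with more memory, and ask for a better understanding of adaptation to change.

We ask how far the two guarantees can be improved by arbitrary finite-state algorithms that must recover from every initial state. With $L=\ln(1/\eta)$, we obtain the following.

- **The size of the second memory.** Fix $\epsilon<1/6$, $\delta$, a small $\eta$, and a recovery time $T$ with $CL^2\le T\le\eta^{-1/4}$. One word plus a constant number of bits cannot achieve this time for all $N$. The factor by which the number of states must exceed $N$ is of the form $\log^{*\cdots*}N$, with $\Theta((T/L)^{3/2})$ stars (Corollary 1).

- **The speed of one memory.** For fixed $\epsilon<1/6$, and $\eta,\delta$ in the range of Corollary 2, the best recovery time with one word lies between $\Omega(\alpha(N)^{2/3}L)$ and $O(\alpha(N)^{2/3}L+L^2)$. Here $\alpha$ is the inverse Ackermann function.

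- **The stability of one memory.** When $\ln(T/\delta)\ll L\ll1/\delta\ll N$, the error is at least $(1-o(1))\sqrt{\delta L/2}$. Frugal-1U-Median attains this, including the constant, if $L\gg\ln N$. A new one-word algorithm attains it in time $(\alpha(N)/\delta)^{O(1)}$ if $L\gg\ln(\alpha(N)/\delta)$ (Corollary 3). So optimal stability does not force linear time.

Section 2 defines the model and Section 3 describes our main algorithm. Section 4 analyzes it and proves both lower bounds. Section 5 combines speed with stability, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Background and Notations

Items are drawn independently from a distribution $D$ on $[N]=\{1,\dots,N\}$, where $N\ge2$, and $F(x)=\Pr[s\le x]$. For $1/N\le\delta\le1$, we call $D$ *$\delta$-smooth* if each value has mass at most $\delta$. Taking $\delta=1$ allows all distributions. The rank error of an interval is
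$$\operatorname{err}([a,b])=\max\{0,\;F(a-1)-\tfrac12,\;\tfrac12-F(b)\},$$
and $\operatorname{err}(x)=\operatorname{err}([x,x])$. This differs from the error in [1] by at most $\delta$. Given $0<\epsilon<1/2$, a value $x$ is *good* if $\operatorname{err}(x)\le\epsilon$, and *bad* otherwise.

An *algorithm* has finitely many states, each with an output in $[N]$. The next state is an arbitrary function of the current state, the item and fresh random coins. There is no external clock. A *one-memory* algorithm has at most $N$ states, and $b$ further bits allow $2^bN$ states. The output is decoded from the state and need not equal it.

An algorithm is **$(\epsilon,\eta,T)$-recovering** if, for every $\delta$-smooth $D$ and every initial state, its output after $T\ge1$ items is good with probability at least $1-\eta$. Conditioning on the state at time $t-T$ gives the same guarantee at every time $t\ge T$. Thus one definition covers speed, stability and adaptation after an arbitrary past. Throughout, $L=\ln(1/\eta)$.

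Define
$$A_1(j)=2^j,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(j+1)=A_k(A_{k+1}(j)).$$
These numbers are powers of two and are monotone in $j$ and $k$. Let
$$\lambda_k(n)=\min\{j:A_k(j)\ge n\},\qquad\alpha(n)=\min\{k:A_k(3)\ge n\}.$$
So $\lambda_1=\lceil\log_2\rceil$ and $\lambda_2=\log^*$. Since $A_k(2)=4$, and $A_{k+1}(u-2)\ge u$ for $u\ge4$, we have
$$A_{k+2}(3)=A_k(A_k(4)),\qquad A_{k+1}(u)\ge A_k(A_k(u))\quad(u\ge4).\tag{1}$$

## 3 Frugal Streaming Algorithm

A quick way to repair a bad estimate is to discard it and search afresh. The difficulty is a distribution that puts the estimate just at the margin of the test for discarding it. The search may then start late, and the output is bad while it runs.

Our algorithm therefore has two kinds of move. *Hops* are tested in advance and keep a good estimate good. *Restarts* may spoil the estimate, and we arrange that they happen early or not at all.

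### 3.1 Search Graphs

A *search graph* on $[n]$ is a directed acyclic graph whose nodes are labelled by intervals. Leaves are singletons, the children of any other node partition its interval, and every suffix $[x,n]$ labels a designated root. The next lemma restates the bounded-depth prefix circuit construction of Chandra, Fortune and Lipton [2].

**Lemma 1.** *If $n\le A_k(j)$, there is a search graph on $[n]$ with depth at most $2k$ and at most $4kjn$ edges.*

*Proof.* We obtain $2kjn$ edges when $n$ is a power of two. For other $n$, round up, intersect all labels with $[n]$, and delete empty nodes. The case $n=1$ is trivial, and we always merge leaves with equal labels.

For $k=1$, split each suffix into at most $j$ dyadic intervals, and split each nonsingleton dyadic interval into singletons. Each of the two layers has at most $jn$ edges.

For the step from $k$ to $k+1$, put $n_i=\min\{n,A_{k+1}(i)\}$ for $0\le i\le j$, and cut $[n]$ into *$i$-blocks* of length $n_i$. An $i$-block consists of $n_i/n_{i-1}\le A_k(n_{i-1})$ blocks of the previous level. Build the inductive graph on these, using at most $2kn_i$ edges, and split its leaves into singletons. This costs at most $(2k+1)n$ edges per level.

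Cutting a suffix at its first boundary of each level gives at most $j$ pieces. Each piece is a suffix of some $i$-block made of whole $(i-1)$-blocks, so it labels a root of an inner graph. The new roots therefore need at most $jn$ edges. The depth has grown by at most two. ∎

**Example 3.1.** *For $k=1$ and $n=16$, the root $[6,16]$ has children $\{6\}$, $[7,8]$ and $[9,16]$. If the median is $12$, the left end of the current interval moves from $6$ to $9$ to $12$ and never passes the median.*

From now on we discard nodes unreachable from the roots, and treat each leaf as its own only child. The *mirrored* graph has a root for every prefix.

### 3.2 Selecting a Child

To *measure* $F(x)$ within $\beta$, we count how many of the next $O(\beta^{-2}\ln(1/\zeta))$ items are at most $x$. By Hoeffding's inequality, the result is inaccurate with probability at most $\zeta$. Every quantity that we compare with a threshold is the maximum of $0$ and at most four terms $\pm F(x)+\text{const}$. We measure these terms in turn, using one timer, one counter and $O(1)$ further bits.

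Suppose an interval is partitioned into subintervals $J$. Extend the first part down to $1$ and the last part up to $N$. Call the resulting parts $J^+$; they partition $[N]$.

**Algorithm 1: Select** (input: a partition; parameter: $\epsilon_0$)

1. Read one item $s$, and let $J$ be the part with $s\in J^+$.
2. Measure $\operatorname{err}(J^+)$ within $\epsilon_0/4$.
3. If the result is at most $3\epsilon_0/4$, accept and return $J$. Otherwise go to line 1.

One pass through these lines is a *trial*.

**Lemma 2.** *Suppose a trial's measurements are accurate. If it accepts the part $[a',b']$ of $[a,b]$, then*
$$a'=a\ \text{ or }\ F(a'-1)\le\tfrac12+\epsilon_0,\qquad\text{and}\qquad b'=b\ \text{ or }\ F(b')\ge\tfrac12-\epsilon_0.$$
*It does accept if its first item has error at most $\epsilon_0/2$. An item has this property with probability at least $\epsilon_0$.*

*Proof.* Acceptance implies $\operatorname{err}(J^+)\le\epsilon_0$, which gives the first claim. The second follows from $\operatorname{err}(J^+)\le\operatorname{err}(s)$. On each side of the median, the values with error above $\epsilon_0/2$ have total mass at most $1/2-\epsilon_0/2$. This gives the third. ∎

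### 3.3 Sweeps with Rising Thresholds

Put $r=\lceil(2k)^{1/3}\rceil$, $\epsilon_0=\epsilon/4$ and $\Delta=\epsilon/(16r)$. A *sweep* descends the search graph and then the mirrored graph. Let $I=[a,b]$ be the current node.

- In the first half of a sweep, the estimate is $\tilde m=a$ and the *bracket* is $B=[1,b]$.
- In the second half, $\tilde m=b$ and $B=[a,b]$.

Both are read off from $I$. Define
$$\Phi=\max\{\operatorname{err}(\tilde m)-\epsilon/2,\ \operatorname{err}(B)\}.$$

**Algorithm 2: Frugal-Sweep**

1. Let $I$ be the root $[\tilde m,N]$.
2. For $i=1,\dots,2r$:
   - If $i=r+1$, let $I$ be the root $[1,\tilde m]$ of the mirrored graph.
   - *Check.* Measure $\Phi$ within $\Delta$. If the result exceeds $\epsilon_0+(2i-1)\Delta$, *restart*: set $\tilde m$ to the result of Select on $\{1\},\dots,\{N\}$, and go to line 1.
   - *Hop* $r^2$ times, each time replacing $I$ by the result of Select on its children.
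3. Go to line 1.

The output is $\tilde m$, except during a restart, when the old estimate is forgotten and the output is arbitrary. Since $r^3\ge2k$, each half of a sweep ends at a singleton.

## 4 Analysis

### 4.1 Approaching Speed

We first analyze Frugal-Sweep. The initial state may lie in the middle of a trial or check, with meaningless counters. All later trials and checks are called *fresh*. The algorithm *settles* when it passes a fresh check or ends a restart with a fresh trial.

**Lemma 3.** *As long as all fresh measurements are accurate, a settled algorithm does not restart and its output is good.*

*Proof.* By Lemma 2, a hop cannot raise $\operatorname{err}(\tilde m)$ or $\operatorname{err}(B)$ above the larger of its old value and $\epsilon_0$. For $\tilde m$ we also use that it only moves right in the first half and left in the second. So the same holds for $\Phi$. Switching to the mirrored graph changes neither $\tilde m$ nor $B$.

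Passing check $i$ shows that $\Phi\le\epsilon_0+2i\Delta\le\epsilon/2$. This bound persists through the following hops. Hence the output stays good and, if $i<2r$, check $i+1$ is passed.

At the end of a sweep $B=\{\tilde m\}$, so $\operatorname{err}(\tilde m)\le\epsilon/2$. The next sweep thus begins with $\Phi=0$ and passes its first check. The same is true after a restart that ends with a fresh trial, since then $\operatorname{err}(\tilde m)\le\epsilon_0$. ∎

**Theorem 1.** *For $\eta\le1/2$ and every integer $1\le k\le1/\eta$, there is an $(\epsilon,\eta,T)$-recovering algorithm with*
$$T=O(k^{2/3}L+L^2)\qquad\text{and}\qquad O\big(k^4L^2\,\delta N\lambda_k(N)\big)\text{ states}.$$
*The constants depend only on $\epsilon$.*

*Proof.* First let $\delta=1$. The first items of fresh trials are independent samples of $D$. By Lemma 2 and a Chernoff bound, there is $Q=O(r^2+L)$ such that, with probability at least $1-\eta/2$, more than $r^2$ of the first $Q$ such items have error at most $\epsilon_0/2$.

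Let $T$ be the length of $Q+1$ trials and two checks. At most $O(r^2+L)=O(1/\eta)$ measurements fit in this time. With $\zeta$ a small multiple of $\eta^2$, all the fresh ones are accurate with probability at least $1-\eta/2$. A trial then reads $O(L)$ items and a check reads $O(r^2L)$, so $T=O(r^2L+L^2)$.

Suppose both events occur. A run that has not settled has begun at most two checks and accepted at most $r^2$ fresh trials. If it had not settled by time $T$, it would have completed $Q$ fresh trials and accepted more than $r^2$ of them. So it has settled, and Lemma 3 applies.

A state consists of a node, an edge or a restart candidate, together with the position in the sweep and the measuring counters. These have $O(kN\lambda_k(N))$, $O(k)$ and $O(r^4L^2)$ values respectively.

For smaller $\delta$, group the values into blocks of length $\lceil\epsilon/(2\delta)\rceil$. Run the algorithm with error $\epsilon/2$ on the $O(\delta N)$ block indices, and output the first value of the chosen block. This adds at most $\epsilon/2$ to the error. ∎

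The algorithm uses $O(k^{1/3})$ thresholds, with $O(k^{2/3})$ hops for each. We now show that this trade-off is forced.

Consider any $(\epsilon,\eta,T)$-recovering algorithm with at most $KN$ states, where
$$K\ge1,\qquad\epsilon<1/6,\qquad\eta\le2^{-16},\qquad T\le\eta^{-1/4}.\tag{2}$$
Put $R=\lceil8K/(\delta\eta)\rceil$, and assume $N>R$.

**A region with few states.** Cut $[N]$ into $n_0\ge\delta N/4$ blocks of length $\lceil1/\delta\rceil$, ignoring any remainder. There are at most $Rn_0/2$ states. Choose $z\in\{0,\dots,n_0\}$ to maximize
$$\#\{\text{states with output in the first }z\text{ blocks}\}-Rz.$$
The maximum is nonnegative, so $z\le n_0/2$. Renumber the blocks after the first $z$ as $1,\dots,n$. Then $n\ge N/R$.

Let $\Sigma_u$ be the set of states with output in blocks $1,\dots,u$. The choice of $z$ gives $|\Sigma_u|\le Ru$ for all $u\le n$.

**Types and ladders.** Let $U_x$ be the uniform distribution on block $x$. Every mixture of these is $\delta$-smooth. Let $M_x$ be the algorithm's transition matrix on an item drawn from $U_x$.

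The *$u$-type* of $x$ is the restriction of $M_x$ to $\Sigma_u\times\Sigma_u$, with entries rounded down to multiples of $1/(R^3u)$. There are at most
$$f(u)=(R^3u+1)^{(Ru)^2}$$
such types. If two blocks have the same $u$-type, corresponding rows of their restricted matrices differ by at most $R^{-2}$ in $\ell_1$.

A *ladder of height $h$* is a sequence $1=x_0<x_1<\dots<x_h<y\le n$ in which $x_{j+1}$ and $y$ have the same $x_j$-type for every $j<h$. Given a ladder and $\theta\in[1/3,2/3]$, let
$$D_\theta=\theta U_1+(1-\theta)U_y.$$
Let $p_j(\theta)$ be the maximum, over initial states, of the probability under $D_\theta$ of being in $\Sigma_{x_j}$ at all times $0,\dots,T$. Finally put
$$\tau=\lfloor L/4\rfloor,\qquad m=\lceil T/\tau\rceil,\qquad q=\lceil2\sqrt{T/L}\rceil.$$

The next lemma says that, after time $T$, the algorithm can climb only one rung per $\tau$ items.

**Lemma 4.** *If $j+m\le h$ and $p_j(\theta)\ge\eta^{1/4}$, then $p_{j+m}(\theta)\ge1/2$.*

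*Proof.* Start from a state attaining $p_j(\theta)$. Let $G_i$ be the event that the state lies in $\Sigma_{x_{j+i}}$ at all times up to $T+i\tau$. Fix $i<m$, and write $u=x_{j+i}$, $x=x_{j+i+1}$ and $t=T+i\tau<2T$. We compare $D_\theta$ with
$$D'=\theta U_1+\tfrac{1-\theta}2(U_x+U_y).$$
Under $D'$, blocks $1,\dots,x$ carry mass at least $2/3$. So every state outside $\Sigma_x$ has a bad output.

Let $\mu$ and $\mu'$ be the subprobability laws of the state at time $t$ on the event $G_i$, under $D_\theta$ and $D'$ respectively. They arise from $t$-th powers of substochastic matrices on $\Sigma_u$. Since $x$ and $y$ have the same $u$-type, the rows of these matrices differ by at most $R^{-2}$. Hence $\|\mu-\mu'\|_1\le2T/R^2\le\eta$.

Let $e(\sigma)$ and $e'(\sigma)$ be the probabilities of leaving $\Sigma_x$ within $\tau$ steps from $\sigma$, under the two distributions. As $D_\theta\le2D'$ pointwise, $e\le2^\tau e'$. The guarantee for $D'$ at times $t+1,\dots,t+\tau$ gives $\langle\mu',e'\rangle\le\tau\eta$. Therefore, under $D_\theta$,
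$$\Pr[G_i\setminus G_{i+1}]=\langle\mu,e\rangle\le2^\tau(\tau+1)\eta\le4^\tau\eta\le\eta^{0.65}.$$

Since $m\le T\le\eta^{-1/4}$, summing gives $\Pr[G_0\setminus G_m]\le\eta^{0.4}\le\frac12\Pr[G_0]$. So, given $G_0$, the state stays in $\Sigma_{x_{j+m}}$ at times $T,\dots,2T$ with probability at least $1/2$. The Markov property at time $T$ finishes the proof. ∎

**Lemma 5.** *There is no ladder of height $qm$.*

*Proof.* Suppose there is one, and put $\theta_i=2/3-i/(3q)$. We show that $p_{im}(\theta_i)\ge1/2$ for $0\le i\le q$.

Under $D_{2/3}$, all good outputs lie in block $1$. The state is therefore in $\Sigma_1$ at all times $T,\dots,2T$ with probability at least $1-(T+1)\eta\ge1/2$. This gives the case $i=0$.

For the inductive step, the $\chi^2$-divergence of $D_{\theta_i}$ from $D_{\theta_{i+1}}$ is at most $\frac92(3q)^{-2}=1/(2q^2)$. By the Cauchy–Schwarz inequality, every event $G$ determined by the first $T$ steps satisfies
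$$\Pr\nolimits_{\theta_i}[G]^2\le\Big(1+\frac1{2q^2}\Big)^T\Pr\nolimits_{\theta_{i+1}}[G]\le\eta^{-1/8}\Pr\nolimits_{\theta_{i+1}}[G].$$
Thus $p_{im}(\theta_{i+1})\ge\eta^{1/8}/4\ge\eta^{1/4}$, and Lemma 4 gives $p_{(i+1)m}(\theta_{i+1})\ge1/2$.

We reach $p_{qm}(1/3)\ge1/2$. But under $D_{1/3}$, every output before block $y$ is bad, so $p_{qm}(1/3)\le\eta$. ∎

The next lemma is an end-homogeneous sequence argument in the style of Erdős and Rado [3]. As for regressive colourings [4, 5], the number of colours grows with the position.

**Lemma 6.** *If there is no ladder of height $h$, then $n<A_{2h+1}(R)$.*

*Proof.* From each $u$, draw an arc to the smallest $x>u$ of each $u$-type that occurs. Given $y$, start at $1$ and, at each $u<y$, follow the arc for the $u$-type of $y$. This path never passes $y$. It reaches $y$ within $h$ arcs, since otherwise it gives a ladder. So every point has *depth*, meaning distance from $1$, at most $h$.

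We claim the following for $0\le i\le h$ and $u\ge R$: if $A_{2i+1}(u)\le n$, then $(u,A_{2i+1}(u)]$ contains a point of depth at most $h-i$. This is clear for $i=0$.

Assume it for some $i<h$, and suppose $A_{2i+3}(u)\le n$. Put $g=A_{2i+1}$ and $\ell=uf(u)+1$. Since $u\ge R\ge2^{16}$, we have $f(u)\le(u^4+1)^{u^4}$, and so $u+\ell\le2^{2^u}\le A_2(u)$. By (1), the $\ell$-th iterate of $g$ satisfies
$$g^{(\ell)}(u)\le A_{2i+2}(u+\ell)\le A_{2i+2}(A_{2i+2}(u))\le A_{2i+3}(u).$$
Hence $(u,A_{2i+3}(u)]$ contains $\ell$ points of depth at most $h-i$, one between each pair of consecutive iterates.

Suppose this interval has no point of smaller depth than $h-i$. Each of the $\ell$ points is then entered by an arc from a smaller point of depth $h-i-1$, which must lie in $[1,u]$. There are at most $uf(u)<\ell$ such arcs, a contradiction. This proves the claim.

Now take $i=h$ and $u=R$. Only the point $1$ has depth $0$, so $A_{2h+1}(R)>n$. ∎

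**Theorem 2.** *There is an absolute constant $C$ such that every $(\epsilon,\eta,T)$-recovering algorithm with at most $KN$ states and parameters satisfying (2) has*
$$\lambda_k(N)\le\Big\lceil\frac{8K}{\delta\eta}\Big\rceil\qquad\text{for }k=\big\lceil C(1+T/L)^{3/2}\big\rceil.$$

*Proof.* This is trivial if $N\le R$. Otherwise apply Lemmas 5 and 6 with $h=qm=O((1+T/L)^{3/2})$. With (1), they give $N\le Rn\le A_{2h+1}(R)^2\le A_{2h+2}(R)$. ∎

**Corollary 1.** *For each $\epsilon<1/6$ there are constants $c,C>0$ with the following property. Fix $\delta$, $\eta\le2^{-16}$ and $T$ with $CL^2\le T\le\eta^{-1/4}$, and put $k=(T/L)^{3/2}$. As $N\to\infty$, the least number of states of an $(\epsilon,\eta,T)$-recovering algorithm is*
$$\Omega\big(N\lambda_{\lceil Ck\rceil}(N)\big)\qquad\text{and}\qquad O\big(N\lambda_{\lceil ck\rceil}(N)\big).$$

*Proof.* Apply Theorem 2, and Theorem 1 with parameter $\lceil ck\rceil\le1/\eta$. ∎

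**Corollary 2.** *Fix $\epsilon<1/6$, and let $\alpha=\alpha(N)$ be sufficiently large. Suppose that*
$$\eta\le\alpha^{-8},\qquad\delta\le\frac{c}{\alpha^4L^2},\qquad\alpha\Big(\frac8{\delta\eta}\Big)\le\frac{\alpha(N)}2,$$
*where $c>0$ is a small constant depending on $\epsilon$. Then the least recovery time of a one-memory algorithm is $\Omega(\alpha^{2/3}L)$ and $O(\alpha^{2/3}L+L^2)$. In particular, it is $\Theta(\alpha^{2/3}L)$ if $L\le\alpha^{2/3}$.*

*Proof.* For the upper bound, take $k=\alpha$ in Theorem 1, so that $\lambda_k(N)\le3$.

For the lower bound, if $T>\eta^{-1/4}$ then already $T\ge\alpha L/8$. Otherwise Theorem 2 gives $N\le A_k(R)$, and by assumption $R\le A_j(3)$ for $j=\lfloor\alpha/2\rfloor$. If $k\le j$, then (1) gives $N\le A_{j+2}(3)$, contradicting the definition of $\alpha$. So $k>\alpha/2$, which means $T=\Omega(\alpha^{2/3}L)$. ∎

For example, $\eta=\alpha^{-8}$ and $\delta=\alpha^{-5}$ give an optimal time of $\Theta(\alpha^{2/3}\log\alpha)$.

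### 4.2 Stability

In this subsection we consider any sequence of parameters with
$$\epsilon\to0,\qquad\delta/\epsilon\to0,\qquad\delta N\to\infty,\qquad K\ge1,\qquad\eta\le1/8,\tag{3}$$
and an $(\epsilon,\eta,T)$-recovering algorithm with at most $KN$ states. We first show that only states with outputs near the median can help to keep it stable.

Put $w=\lceil1/\delta\rceil$, $\ell=\lceil\epsilon^{3/4}/\delta\rceil$ and $p=(1-\ell\delta)/2$. By averaging, some window $W$ of $\ell$ consecutive values in $(w,N-w]$ contains the outputs of only $n\le(1+o(1))K\ell$ states. Call this set of states $\Sigma$.

Let $D_v$ give mass $\delta$ to each value of $W$. It spreads mass $p(1+v)$ evenly over the first $w$ values of the domain, and mass $p(1-v)$ over the last $w$. We use the range
$$|v|\le v_0:=(\ell\delta/2-2\epsilon)/p=(1+o(1))\ell\delta.$$
In this range $D_v$ is $\delta$-smooth, and all good values lie in $W$.

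Put $d=(\epsilon+\delta)/p=(2+o(1))\epsilon$. A good value $x$ has $F(x)\in[\frac12-\epsilon,\frac12+\epsilon+\delta]$, and changing $v$ by $2d$ shifts $F$ on $W$ by $2\epsilon+2\delta$. So no value is good for two parameters in our range that differ by $2d$.

Define a chain on $\Sigma$ that follows the algorithm, except that it sometimes *jumps* to a uniformly random state of $\Sigma$. It jumps whenever the algorithm would leave $\Sigma$, and also with probability $\eta$ at each step. This chain is irreducible. Let $\pi_v$ be its stationary law under $D_v$.

**Lemma 7.** *For $|v|\le v_0$, the states with bad outputs have $\pi_v$-probability at most $17nT\eta$.*

*Proof.* Let $H=\lceil1/(8\eta)\rceil\le1/(4\eta)$. The algorithm's outputs at times $T,\dots,T+H-1$ are all good with probability at least $3/4$. So there is a state, necessarily in $\Sigma$, from which the outputs at times $0,\dots,H-1$ are all good with probability at least $3/4$. From that state, the chain avoids jumping for $H-1$ steps with probability at least $1/2$.

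Jumps are renewal times, and each lands in that state with probability $1/n$. Their mean spacing is thus at least $H/(2n)$, so in stationarity a step is a jump with probability at most $16n\eta$. Start the chain and the algorithm together from $\pi_v$. They agree up to time $T$ except with probability $16nT\eta$, and the algorithm's output at time $T$ is bad with probability at most $\eta$. ∎

**Lemma 8.** *Let $Q_v(\omega)=c_\omega e^{vJ(\omega)-\psi(v)}$, for $v\in\mathbb R$, be probability laws on a finite set, with $|J|\le n$. For all $\kappa,d>0$ there is $v^*$ with $|v^*|\le n/\kappa$ such that, for any disjoint events $G_+$ and $G_-$, one choice of sign satisfies*
$$1-Q_{v^*\pm d}(G_\pm)\ge\tfrac14\exp(-\kappa d^2/2-2d\sqrt\kappa).$$

*Proof.* We have $|\psi'|\le n$, so $\psi(v)-\kappa v^2/2$ has a global maximizer $v^*$. There $\psi'(v^*)=\kappa v^*$, which gives $|v^*|\le n/\kappa$. Maximality also gives $\psi''(v^*)\le\kappa$ and
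$$\psi(v^*\pm d)\le\psi(v^*)\pm d\,\psi'(v^*)+\kappa d^2/2.$$

Under $Q_{v^*}$, the variable $J$ has mean $\psi'(v^*)$ and variance $\psi''(v^*)$. By Chebyshev's inequality, $|J-\psi'(v^*)|\le2\sqrt\kappa$ with probability at least $3/4$. On that event,
$$Q_{v^*\pm d}(\omega)\ge Q_{v^*}(\omega)\exp(-\kappa d^2/2-2d\sqrt\kappa).$$
Choose the sign for which $Q_{v^*}(G_\pm)\le1/2$. ∎

**Theorem 3.** *Under (3), every $(\epsilon,\eta,T)$-recovering algorithm with at most $KN$ states satisfies*
$$\ln\frac1\eta\le(2+o(1))\frac{K\epsilon^2}\delta+O\Big(\ln\frac{KT}\delta\Big).$$

*Proof.* Following Leighton and Rivest [6], we use the Markov chain tree theorem. It states that, in a finite irreducible chain, the stationary probability of $\sigma$ is proportional to the total weight of the spanning trees directed towards $\sigma$. The weight of a tree is the product of its transition probabilities.

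Each transition probability of our chain is a fixed nonnegative combination of $1+v$, $1-v$ and $1$. Hence
$$\pi_v(\sigma)\propto\sum_{i+j\le n}c_{\sigma ij}(1+v)^i(1-v)^j,\qquad c_{\sigma ij}\ge0.$$
Define $Q_v(\sigma,i,j)\propto c_{\sigma ij}e^{(i-j)v}$. We have $|\ln(1+v)-v|\le v^2$ for $|v|\le1/2$. So for $|v|\le v_0$, the marginal of $Q_v$ on $\sigma$ is at most $e^{2nv_0^2}\pi_v$.

Apply Lemma 8 with $\kappa=n/(v_0-d)\le(1+o(1))K/\delta$, so that $|v^*\pm d|\le v_0$. Let $G_\pm$ be the event that the output is good for $D_{v^*\pm d}$. Together with Lemma 7, this gives
$$17nT\eta\,e^{2nv_0^2}\ge\tfrac14\exp(-\kappa d^2/2-2d\sqrt\kappa).$$

Write $X=K\epsilon^2/\delta$. Then $\kappa d^2/2\le(2+o(1))X$ and $nv_0^2=O(\epsilon^{1/4}X)$. Also $d\sqrt\kappa=O(\sqrt X)\le o(X)+O(\ln(1/\delta))$, and $n=O(K/\delta)$. Taking logarithms proves the theorem. ∎

## 5 Algorithm Extensions

We now match Theorem 3 for $K=1$. The algorithm runs Frugal-1U-Median and performs sweeps only from a sparse set of positions.

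A *frugal step* moves the estimate by one towards the next item, or leaves it in place if they are equal. Let $\Gamma$ be the interval of values with error at most $\epsilon_0$. A move is *safe* if it ends in $\Gamma$, or between its starting point and $\Gamma$. Staying put is safe.

**Lemma 9.** *Suppose that any $i$ consecutive values have mass at most $(i+1)\delta$, and that $0\le\epsilon_0\le\epsilon-2\delta$. Let the estimate start in $\Gamma$. At each step it takes either a frugal step or a safe move, the kind being determined by the past. Then*
$$\Pr[\operatorname{err}(\tilde m_t)>\epsilon]\le t\exp\Big(-\frac{2((\epsilon-2\delta)^2-\epsilon_0^2)}\delta\Big).$$

*Proof.* Let $c=\max\Gamma$ and $\rho_c=1$. For $x>c$, put
$$\rho_x=\rho_{x-1}e^{4F(x-1)-2},\qquad V(x)=\rho_c+\dots+\rho_{x-1}.$$
Let $V=0$ on $\Gamma$, and define $V$ symmetrically to the left of $\Gamma$.

A safe move does not increase $V$, and a frugal step from $\Gamma$ increases it by at most $1$. A frugal step from $x>c$ changes it in expectation by
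$$(1-F(x))\rho_x-F(x-1)\rho_{x-1}\le0,$$
because $(1-p)e^{4p-2}\le p$ for $1/2\le p\le1$. The left side is symmetric, so $\mathbf E\,V(\tilde m_t)\le t$.

If $x>c$ is bad, then $F(x-2-i)-\frac12>\epsilon-(i+2)\delta$ for $i\ge0$. Also, $F(y)-\frac12>\epsilon_0$ implies $y\ge c$. Therefore
$$\ln V(x)\ge4\sum_{y=c}^{x-2}\big(F(y)-\tfrac12\big)\ge\frac4\delta\int_{\epsilon_0}^{\epsilon-2\delta}u\,du.$$
The same bound holds on the left, and Markov's inequality finishes the proof. ∎

**Theorem 4.** *Each of the following is a one-memory algorithm that is $(\epsilon,\eta,T)$-recovering with $\eta=O(Te^{-2\epsilon^2/\delta})$, where all constants are absolute:*

*(a) Frugal-1U-Median, with $T=O(N^2/\delta)$;*

*(b) the algorithm constructed below, with $T=(\alpha(N)/\delta)^{O(1)}$.*

*Proof.* We may assume $\epsilon^2\ge4\delta$, since otherwise we can take $\eta=1$.

(a) Take $\epsilon_0=0$. Outside $\Gamma$, a step goes towards $\Gamma$ with probability at least $1/2$. So $(N-\operatorname{dist}(\tilde m,\Gamma))^2$ gains at least $1/2$ per step in expectation, and $\Gamma$ is reached in expected time at most $2N^2$. It is thus missed for $4N^2\lceil2/\delta\rceil$ steps with probability at most $e^{-1/\delta}$. Apply Lemma 9 from the first visit. Its exponent is $-2\epsilon^2/\delta+O(1)$.

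(b) *Construction.* To free some states, replace each value $x$ by its *cell* $\lceil(1-\delta)x\rceil$. Any $i$ consecutive cells have mass at most $(i+1)\delta'$, where $\delta'=\delta/(1-\delta)$. Reporting a value from the current cell adds at most $\delta$ to the error. We work on cells from now on, with $\epsilon_0=\delta$, $\zeta=e^{-1/\delta}$ and $k=\alpha(N)$.

Call the cells $1,G+1,2G+1,\dots$ *anchors*. The algorithm takes frugal steps. Whenever one ends at an anchor, it performs a single sweep without checks before the next frugal step.

- The first half makes $2k$ hops in the search graph on the blocks that begin at anchors. The estimate is the left end of the current interval.
- The second half makes $2k$ hops in the mirrored graph on the blocks that end at anchors. The estimate is the right end.

By Lemma 1, sweeps use $(k/\delta)^{O(1)}\lceil N/G\rceil$ states. Choose $G=(k/\delta)^{O(1)}$ so that this is at most $\delta N-1$ whenever $N\ge G$. The total number of states is then at most $N$. If $N<G$, use (a) instead.

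*Analysis.* Wait for any initial unfinished trial to end. For the analysis, freeze the process at its first inaccurate fresh measurement. Freezing by time $T$ has probability at most $T\zeta$.

By Lemma 2, every hop before freezing is safe. In a complete sweep, the same lemma keeps $F(b)\ge\frac12-\epsilon_0$ during the first half and $F(a-1)\le\frac12+\epsilon_0$ during the second. So such a sweep ends within distance $G$ of $\Gamma$. Each trial accepts or freezes with probability at least $\delta$, so a sweep has expected length $(k/\delta)^{O(1)}$.

Outside $\Gamma$, a frugal step reduces the distance to $\Gamma$ by at least $2\delta$ in expectation. Once the current sweep ends, an anchor or $\Gamma$ is therefore reached in $O(G/\delta)$ expected frugal steps. After one complete sweep, $O(G/\delta)$ more expected frugal steps reach $\Gamma$, each followed by at most one sweep.

Hence, from any state, the process reaches $\Gamma$ or freezes in expected time at most an integer $T_0=(k/\delta)^{O(1)}$. With $T=2T_0\lceil2/\delta\rceil$, it has done neither by time $T$ with probability at most $e^{-1/\delta}$. Finally apply Lemma 9 from the first visit to $\Gamma$, with $\delta'$ and $\epsilon-\delta$ in place of $\delta$ and $\epsilon$. The exponent is again $-2\epsilon^2/\delta+O(1)$. ∎

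**Corollary 3.** *Suppose $L\to\infty$, $\delta L\to0$ and $\delta N\to\infty$. Every one-memory $(\epsilon,\eta,T)$-recovering algorithm with $\ln(T/\delta)=o(L)$ has*
$$\epsilon\ge(1-o(1))\sqrt{\delta L/2}.$$
*Error $(1+o(1))\sqrt{\delta L/2}$ is attained by the algorithm of Theorem 4(a) if $\ln N=o(L)$, and by that of Theorem 4(b) if $\ln(\alpha(N)/\delta)=o(L)$.*

*Proof.* For any fixed $\gamma\in(0,1)$, Theorem 3 excludes $\epsilon=(1-\gamma)\sqrt{\delta L/2}$, and hence every smaller error. For the upper bounds, choose $\epsilon$ in Theorem 4 so that $2\epsilon^2/\delta=L+\ln T+O(1)$. ∎

## 6 Related Work and Algorithms to Compare

### 6.1 Frugal Algorithms

The closest work is [1]. Later papers tune the parameters of incremental quantile trackers [7] and study private versions of the frugal algorithms [8]. We know of no earlier lower bound on recovery time that grows with $N$ and holds for arbitrary update rules. We also know of no earlier proof that Frugal-1U-Median is optimally stable.

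### 6.2 Quantile Summaries

Summaries for arbitrary streams use about $1/\epsilon$ words [9, 10]. Guha and McGregor [11] select an approximate quantile from a random-order stream in a constant number of words. These algorithms start from a prescribed state and describe the whole stream. Our requirement of recovery from any state is a probabilistic form of Dijkstra's self-stabilization [12].

### 6.3 Estimation with Finite Memory

Time-invariant finite-state inference goes back to Hellman and Cover [13]; see the survey [14]. Leighton and Rivest [6] used the tree theorem to show that estimating a coin's bias with $n$ states has mean squared error $\Theta(1/n)$. Applied to all $N$ states, that bound suggests only an error of order $N^{-1/2}$. Lemma 7 confines the argument to the states of one window, and Lemma 8 supplies the sharp constant.

Inverse Ackermann bounds are familiar from range queries [15] and prefix circuits [2]. Our algorithm takes its search graph from that work. The exponent $2/3$ has a different source: the rising thresholds of Algorithm 2, which Lemmas 4 and 5 show cannot be improved.

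## 7 Conclusions and Future Directions

In the high-confidence ranges stated above, the two guarantees of [1] behave very differently. The stability of Frugal-1U-Median is asymptotically optimal. Its linear dependence on the domain can be reduced to an inverse Ackermann dependence, and no further.

The speed bounds are asymptotic, since $\alpha(N)\le4$ for every practical domain, and we have not evaluated the algorithms empirically. Our bounds on time match only for fixed $\epsilon$, and we do not know whether the additive $L^2$ in Theorem 1 is needed. We have also treated only the median. It remains open whether one algorithm can have both the optimal error constant and the optimal order of recovery time.
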